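# Optimality of the Monte Carlo Rate for Space-Time Shallow Networks and Sharp Inclusions of Fourier–Lebesgue Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdeljawad and Dittrich proved that shallow networks with two blocks of variables approximate Fourier–Lebesgue functions at the rate $N^{-1/2}$ in Bochner–Sobolev norms, for every decaying activation function with as many derivatives as the norm. We determine how far this can be improved. Every such activation achieves $o(N^{-1/2})$, for all finite integrability exponents, and nothing more holds in general. Given any sequence $\varepsilon_N\to0$, we construct a compactly supported admissible activation for which the error is eventually at least $\varepsilon_NN^{-1/2}$. This holds in every fixed dimension, with unrestricted weights, already for $L^1$-based norms, and for every target other than a polynomial of low degree. We also find the exact range of the underlying inclusion of Fourier–Lebesgue spaces in Bochner–Sobolev spaces. Travelling waves force a condition coupling the two blocks, and they give a counterexample to the inclusion as originally stated.

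**Mathematics Subject Classification** 41A25 · 41A30 · 41A46 · 42B35 · 46E35

## 1 Introduction

Since the work of Barron [4], the Monte Carlo rate $N^{-1/2}$ has been the basic guarantee for shallow networks of width $N$. Siegel and Xu [15] obtained it in Sobolev norms for general decaying activation functions. Abdeljawad and Dittrich [1] extended it to two blocks of variables, such as time and space. Space-time estimates of the same order have since been proved for parabolic equations [6].

The networks of [1] have the form

$$
g(x,y)=\sum_{j=1}^N c_j\,\sigma(w_{j,1}\cdot x+b_{j,1},\;w_{j,2}\cdot y+b_{j,2}),\qquad (x,y)\in U\times V\subset\mathbf R^{d_1}\times\mathbf R^{d_2}. \tag{1.1}
$$

Let $E_N(f)$ be the distance from $f$ to these networks in the Bochner–Sobolev space $W^{n_2,p_2}_{n_1,p_1}(U,V)$, with no bound on any parameter. We call a real function $\sigma\neq0$ *admissible of order* $(m_1,m_2)$, where $m_i\ge n_i$, if for some $\gamma>1$ its weak derivatives satisfy

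$$
|\partial_1^i\partial_2^j\sigma(t_1,t_2)|\lesssim\langle t_1\rangle^{-\gamma}\langle t_2\rangle^{-\gamma},\qquad i\le m_1,\ j\le m_2 .
$$

For such $\sigma$, [1, Theorem 3.9] gives $E_N(f)=O(N^{-1/2})$ when $2\le p_1\le p_2<\infty$ and the domains satisfy a Fourier integrability condition. The case $p_i<2$ is left open. By Hölder's inequality, all target classes of that theorem are contained in the largest one,

$$
\mathscr B=\Big\{f \text{ real}:\ \|f\|_{\mathscr B}=\iint\langle\xi\rangle^{n_1+1}\langle\eta\rangle^{n_2+1}|\hat f(\xi,\eta)|\,d\xi\,d\eta<\infty\Big\}.
$$

For the usual activations, the exponent $1/2$ is not optimal in a fixed dimension. It was increased by Makovoz [12] for sigmoidal functions. Siegel and Xu increased it for activations with additional smoothness [15] and found the sharp exponent on the variation spaces of ReLU$^k$ [16].

The known lower bounds do not say whether such a gain is always possible. Those valid for all activations come from ridge approximation [7, 10]. They concern worst cases in a smoothness class, and they are void for (1.1) when $d_1=d_2=1$. The negative results in [2, 8] produce difficult targets for a given activation. The saturation theorem of [13] concerns ReLU$^k$ networks with prescribed inner parameters. Maiorov and Pinkus [11] constructed an exceptionally good activation. To our knowledge, no admissible activation was known to be so bad that it holds smooth targets to the Monte Carlo exponent.

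### 1.1 Contribution and Outline

We examine the two main results of [1] in turn. In this overview, $U=(0,T)$ and $V=(-1,1)^d$. The first result is an inclusion.

**Theorem 1.1.** *Let $1\le q_i\le2$ and $1\le p_i<\infty$. Then $\mathscr FL^{q_1,q_2}(\langle\xi\rangle^{n_1}\langle\eta\rangle^{n_2})$ is continuously included in $W^{n_2,p_2}_{n_1,p_1}(U,V)$ if and only if*

$$
p_1\le q_1'\qquad\text{and}\qquad p_2\le\min\{q_1',q_2'\}.
$$

Thus the exponent $q_1$ in time limits the integrability $p_2$ in space. This condition is missing from [1, Lemmas 1.2 and 3.1], which fail without it. The approximation theorem of [1] is not affected. Theorem 3.1 gives the exact additional weight that restores the inclusion.

Our main result concerns the rate.

**Theorem 1.2.** *Let $n_1,n_2\in\mathbf Z_+$ and $1\le p_1,p_2<\infty$.*

1. *For every admissible activation, $\sup_{\|f\|_{\mathscr B}\le1}E_N(f)=o(N^{-1/2})$.*
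2. *For every positive sequence $\varepsilon_N\to0$ there is a compactly supported activation, admissible of order $(n_1,n_2)$, such that*
$$
E_N(f)\ge\varepsilon_NN^{-1/2}\quad\text{for all sufficiently large }N.
$$
*This holds for every $f\in\mathscr B$ whose restriction to $U\times V$ is not a polynomial of degree at most $n_1$ in time and at most $n_2$ in space.*

So the hypotheses of [1] do not permit even a gain of $\log\log N$, however smooth the target is. The theorem also settles the case $p_i<2$: the type of the space drops, but the optimal rate does not change. Part 1 adapts the stratification idea of [12, 15]. The main work is part 2.

The difficulty is that the weights are free. A network can magnify any small piece of the activation, and it can form differences of nearly equal neurons with huge coefficients. We use an activation made of very many weak chirps at separated scales, and show that $N$ neurons can interfere with at most $N$ of these scales.

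The construction imitates a bounded martingale, in the tradition of Salem and Zygmund's work on lacunary series. The estimate uses Lindeberg's device of expanding a smooth function one increment at a time. The conclusion resembles Bakhvalov's lower bound for randomized quadrature [3], although here all parameters are chosen with full knowledge of $\sigma$ and $f$.

Section 2 collects the tools. Section 3.1 treats the inclusion, Section 3.2 the upper bound, and Sections 3.3 and 3.4 the lower bound.

### 1.2 Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\langle D\rangle^b$ for the Fourier multiplier with symbol $\langle\cdot\rangle^b$. The exponent conjugate to $q$ is $q'$. The mean over an interval $R$ is $\operatorname{av}_R$. We put $\|\psi\|_{\rm Lip}=\|\psi\|_\infty+\operatorname{Lip}\psi$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. From now on, $U$ and $V$ are arbitrary nonempty bounded open sets.

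## 2 Preliminaries

### 2.1 Fourier–Lebesgue and Bochner–Sobolev Spaces

As in [1], the Fourier transform is unitary, and in $L^{p_1,p_2}=L^{p_1}_xL^{p_2}_y$ the norm in the second block is taken first. We set

$$
\|f\|_{\mathscr FL^{q_1,q_2}(\omega)}=\|\omega\hat f\|_{L^{q_1,q_2}},\qquad
\|f\|_{W^{n_2,p_2}_{n_1,p_1}(U,V)}=\sum_{|\alpha|\le n_1,\,|\beta|\le n_2}\|\partial_x^\alpha\partial_y^\beta f\|_{L^{p_1,p_2}(U,V)} .
$$

The second norm is equivalent to the one in [1].

### 2.2 Three Standard Estimates

The first and third of the following lemmas are proved in the appendix.

**Lemma 2.1 (Local Hausdorff–Young inequality).** *Let $1\le q\le2\le p<\infty$, $b\ge0$, $a\ge\max\{0,d(1/q'-1/p)\}$ and $\varphi\in C_c^\infty(\mathbf R^d)$. Then, for Schwartz functions $h$,*

$$
\|\langle D\rangle^b(\varphi h)\|_{L^p}\lesssim\|\langle\cdot\rangle^{a+b}\hat h\|_{L^q}.
$$

**Lemma 2.2 (Maurey; see [14, 16]).** *Let $X$ be a Banach space of type 2, for instance a closed subspace of $L^p$ with $2\le p<\infty$. Let $F=\int h\,d\mu$ be a Bochner integral in $X$ with respect to a signed measure. Then some linear combination of $N$ values of $h$ is within $C_XN^{-1/2}\int\|h\|_X\,d|\mu|$ of $F$.*

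**Lemma 2.3 (Chirps).** *For every $0<\rho<1$ there is $\lambda(\rho)>0$ with the following property. Let $R$ be a compact interval of length at most 1. Let $\theta,\tilde\theta:R\to[1,2]$ be affine maps whose images have length at least $\rho^2$. Then*

$$
|\operatorname{av}_R\psi\cos(\lambda(\rho)P)|\le\rho\,\|\psi\|_{\rm Lip}
$$

*for $P=\theta^2$ and $P=\theta^2+\tilde\theta^2$. The same holds for $P=\theta^2-\tilde\theta^2$ if $\|\theta-\tilde\theta\|_{L^\infty(R)}\ge\rho^2$.*

## 3 Optimal Inclusions and Rates in Bochner–Sobolev Norms

### 3.1 The Exact Range of the Inclusion

**Theorem 3.1.** *Let $1\le q_i\le2$, $1\le p_i<\infty$, $n_i\in\mathbf Z_+$ and $a_i\ge0$. The inequality*

$$
\|f\|_{W^{n_2,p_2}_{n_1,p_1}(U,V)}\lesssim\|\langle\xi\rangle^{n_1+a_1}\langle\eta\rangle^{n_2+a_2}\hat f\|_{L^{q_1,q_2}} \tag{3.1}
$$

*holds if and only if*

$$
\frac{a_1}{d_1}\ge\frac1{q_1'}-\frac1{p_1},\qquad
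\frac{a_2}{d_2}\ge\frac1{q_2'}-\frac1{p_2},\qquad
\frac{a_1}{d_1}+\frac{a_2}{d_2}\ge\frac1{q_1'}-\frac1{p_2}. \tag{3.2}
$$

*Proof.* **Sufficiency:** By density we take $f$ in the Schwartz class. Treating each derivative separately, we take $n_1=n_2=0$. We may assume $p_2\ge2$, since raising $p_2$ to 2 preserves (3.2). Put

$$
\frac1r=\min\Big\{\frac12,\ \frac1{p_2}+\frac{a_2}{d_2}\Big\},\qquad b=d_2\Big(\frac1r-\frac1{p_2}\Big)\in[0,a_2],\qquad p=\max\{p_1,r\}.
$$

The first and third conditions in (3.2) give $a_1\ge d_1(1/q_1'-1/p)$. The second gives $a_2-b\ge d_2(1/q_2'-1/r)$.

Let $\varphi\in C_c^\infty(\mathbf R^{d_2})$ equal 1 on $V$, and let $Th=\langle D\rangle^b(\varphi h)$ act in $y$. Write $\mathscr F_1$ for the Fourier transform in $x$. Then

$$
\begin{aligned}
\|f\|_{L^{p_1,p_2}(U,V)}
&\lesssim\|Tf\|_{L^p_x(U)L^r_y}
\le\|Tf\|_{L^r_yL^p_x(U)}
\lesssim\|\langle\xi\rangle^{a_1}T\mathscr F_1f\|_{L^r_yL^{q_1}_\xi}\\
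&\le\|\langle\xi\rangle^{a_1}T\mathscr F_1f\|_{L^{q_1}_\xi L^r_y}
\lesssim\|\langle\xi\rangle^{a_1}\langle\eta\rangle^{a_2}\hat f\|_{L^{q_1,q_2}} .
\end{aligned}
$$

The first step is the Sobolev embedding in $y$ and Hölder's inequality in $x$. The second and fourth are Minkowski's inequality, as $q_1\le r\le p$. The third and fifth are Lemma 2.1.

**Reduction of Necessity to the Torus:** Complex test functions are allowed, since we can take real and imaginary parts. Choose $\lambda\ge1$ such that $U$ and $V$ contain cubes of side $2\pi/\lambda$. Choose Schwartz functions $\varphi_1,\varphi_2$ with spectra in the open ball of radius $1/2$, and with modulus at least 1 on $U$ and $V$, respectively.

Let $P=\sum_{(\xi,\eta)\in\Xi}e^{i(\xi\cdot x+\eta\cdot y)}$, where $\Xi\subset\mathbf Z_+^{d_1}\times\mathbf Z_+^{d_2}$. Suppose that $|\xi|\lesssim R_1$ and $|\eta|\lesssim R_2$ on $\Xi$, with $R_i\ge1$. Set

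$$
F(x,y)=\varphi_1(x)\varphi_2(y)\,e^{i(R_1x_1+R_2y_1)}P(\lambda x,\lambda y).
$$

Then $\hat F$ is a sum of disjointly supported bumps, on which $\xi_1\asymp\langle\xi\rangle\asymp R_1$ and $\eta_1\asymp\langle\eta\rangle\asymp R_2$. Applying (3.1) to $\hat f=(i\xi_1)^{-n_1}(i\eta_1)^{-n_2}\hat F$ gives

$$
\|P\|_{L^{p_1,p_2}(\mathbf T^{d_1},\mathbf T^{d_2})}\lesssim R_1^{a_1}R_2^{a_2}\|\chi_\Xi\|_{\ell^{q_1}(\ell^{q_2})}. \tag{3.3}
$$

For $\Xi=\{0,\dots,L-1\}^{d_1}\times\{0\}$, this yields $L^{d_1(1-1/p_1)}\lesssim L^{a_1+d_1/q_1}$, which is the first condition. The second follows in the same way.

**Travelling Waves:** For an integer matrix $k=(k_{ij})$ of size $d_1\times d_2$, define

$$
\xi(k)_i=\sum_jk_{ij}(2L)^{j-1},\qquad\eta(k)_j=\sum_ik_{ij}(2L)^{i-1}.
$$

Both maps are additive, and both are injective on matrices with entries in $\{0,\dots,2L-1\}$. Let $\Xi$ consist of the $M=L^{d_1d_2}$ pairs $(\xi(k),\eta(k))$ with $0\le k_{ij}<L$. We can take $R_i=M^{1/d_i}$, and $\|\chi_\Xi\|_{\ell^{q_1}(\ell^{q_2})}=M^{1/q_1}$.

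Fix $x$ and use normalized measure in $y$. Then $|P|\le M$ and $\int|P|^2dy=M$. The polynomial $P^2$ has at most $2^{d_1d_2}M$ terms. Their $y$-frequencies are distinct, and the moduli of their coefficients sum to $M^2$. Hence $\int|P|^4dy\gtrsim M^3$.

It follows that $\int|P|^{p_2}dy\gtrsim M^{p_2-1}$ for every $x$. For $p_2\le4$ this uses $|P|\le M$, and for $p_2>4$ it uses Hölder's inequality between the exponents 2 and $p_2$. Now (3.3) gives

$$
M^{1-1/p_2}\lesssim M^{a_1/d_1+a_2/d_2+1/q_1},
$$

and $L\to\infty$ yields the third condition. ∎

**Example 3.2.** Let $U,V$ be intervals, $(p_1,p_2)=(2,4)$ and $(q_1,q_2)=(3/2,1)$. The hypotheses of [1, Lemma 3.1] hold with $(s_1,s_2)=(6/5,4/3)$. The domain factors $\|\chi_U\|_{\mathscr FL^{s_1}}$ and $\|\chi_V\|_{\mathscr FL^{s_2}}$ appearing there are finite, so that lemma asserts (3.1) with $a_1=a_2=0$. But for $P=\sum_{k=0}^{M-1}e^{ik(x+y)}$, the two sides of (3.3) have orders $M^{3/4}$ and $M^{2/3}$.

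The cause is the mixed Hausdorff–Young inequality of Benedek and Panzone [5]. In the present convention it requires $p_1\ge p_2$, whereas [1] applies it with $p_1\le p_2$. The approximation theorem of [1] uses the inclusion only for $q_1=q_2=1$, where (3.2) always holds.

### 3.2 An Upper Bound for Every Activation Function

**Theorem 3.3.** *Let $1\le p_1,p_2<\infty$, and let $\sigma$ be admissible of order $(m_1,m_2)$. Then*

$$
\sup_{\|f\|_{\mathscr B}\le1}E_N(f)=o(N^{-1/2}).
$$

*If $m_1>n_1$ and $m_2>n_2$, the supremum is $O(N^{-s})$ for some $s>1/2$.*

*Proof.* By enlarging the domains and using Hölder's inequality, we may assume that $U,V$ are centred balls of radius $r$ and that $p_1=p_2=p\ge2$. Then $X=W^{n_2,p}_{n_1,p}(U,V)$ has type 2.

Let $\|f\|_{\mathscr B}\le1$. Multiply $f$ by a fixed real function in $C_c^\infty$ that equals 1 on $U\times V$. This convolves $\hat f$ with a Schwartz function. By Peetre's inequality we still have $\|f\|_{\mathscr B}\lesssim1$, and the region $\min\{|\xi|,|\eta|\}<\epsilon$ now contributes $O(\epsilon)$ to this norm.

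**Integral Representation:** We start as in [1, 15]. Choose $\nu\in\mathbf R^2$ with $\nu_1\nu_2\ne0$ and $\hat\sigma(\nu)\neq0$. Then

$$
2\pi\hat\sigma(\nu)\,e^{i\nu\cdot t}=\int_{\mathbf R^2}\sigma(t+b)\,e^{-i\nu\cdot b}\,db .
$$

Fix $0<\kappa<1/p$ with $\gamma-2\kappa>1$. For $w_1,w_2\ne0$, put $z_i=(|b_i|-r|w_i|)_+$ and

$$
h_{w,b}(x,y)=\sigma(w_1\cdot x+b_1,w_2\cdot y+b_2)\prod_{i=1}^2\langle w_i\rangle^{-n_i}\langle z_i\rangle^{\gamma-2\kappa}.
$$

Insert the identity above into the Fourier inversion formula and take real parts. This gives $f=\int h_{w,b}\,d\mu$, where

$$
d|\mu|\lesssim|\hat f(\nu_1w_1,\nu_2w_2)|\prod_i\langle w_i\rangle^{n_i}\langle z_i\rangle^{2\kappa-\gamma}\,db\,dw .
$$

Since $\int\langle z_i\rangle^{2\kappa-\gamma}db_i\lesssim\langle w_i\rangle$, we have $\|\mu\|\lesssim1$ and $|\mu|\{\min_i|w_i|<\epsilon\}\lesssim\epsilon$.

On $U$ we have $|w_1\cdot x+b_1|\ge z_1$. Also $\|\langle w_1\cdot x+b_1\rangle^{-\kappa}\|_{L^p(U)}\lesssim\langle w_1\rangle^{-\kappa}$, because $\kappa p<1$. The same holds on $V$, so

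$$
\|h_{w,b}\|_X\lesssim\prod_i\langle z_i\rangle^{-\kappa}\langle w_i\rangle^{-\kappa}.
$$

The map $(w,b)\mapsto h_{w,b}\in X$ is continuous where $w_1,w_2\neq0$. This follows by approximating the derivatives of $\sigma$ in $L^p(\mathbf R^2)$ by functions in $C_c$.

**Stratification:** The set $\Theta=\{\epsilon\le|w_i|\le1/\epsilon,\ z_i\le1/\epsilon,\ i=1,2\}$ is compact, and $\int_{\Theta^c}\|h\|_X\,d|\mu|\lesssim\epsilon^\kappa$. Partition $\Theta$, independently of $f$, into $Q(\epsilon)$ Borel sets $\Theta_j$ on which $h$ stays within $\epsilon^\kappa$ of one of its values $h_j$.

Apply Lemma 2.2 to the integrand equal to $h-h_j$ on $\Theta_j$ and to $h$ outside $\Theta$. Adding back $\sum_j\mu(\Theta_j)h_j$ gives

$$
E_{N+Q(\epsilon)}(f)\lesssim\epsilon^\kappa N^{-1/2}.
$$

Since $\epsilon$ is arbitrary, the first claim follows.

If both $m_i>n_i$, the derivatives of $\sigma$ that enter the norm are Lipschitz. The Lipschitz constant of $h$ on $\Theta$ is then polynomial in $1/\epsilon$, so $Q(\epsilon)\lesssim\epsilon^{-A}$ for some $A>0$. Taking $\epsilon=N^{-1/A}$ proves the second claim. ∎

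### 3.3 Construction of the Activation Function

Let $N_1<N_2<\cdots$ be positive integers, and put

$$
B_k=10^6\,2^kN_k,\qquad\delta_k=2^{-k}B_k^{-10},\qquad J_k=B_k^{20}/100 .
$$

Thus $J_k\delta_k^2=4^{-k}/100$. Divide the *levels* $l=1,2,\dots$ into consecutive *generations* $G_1,G_2,\dots$, with $J_k$ levels in $G_k$. Write $k(l)$ for the generation of $l$.

We define scales $\rho_l$ and Lipschitz functions $\tau_l$ recursively, starting from $\rho_0=1/2$. At the beginning of generation $k$, set

$$
r_k=\rho_{\min G_k-1}^2,\qquad\zeta_k(t)=\min\{1,\ 100\,r_k^{-1}\operatorname{dist}(t,\mathbf R\setminus[1,2])\}.
$$

For $l\in G_k$ define, in this order,

$$
\begin{gathered}
Y_l=\sum_{i\in G_k,\ i<l}\tau_i,\qquad A_l=B_k^{-10}\big(2^{-k}\zeta_k-|Y_l|\big),\qquad
\Lambda_l=1+\operatorname{Lip}A_l+\sum_{i<l}\operatorname{Lip}\tau_i,\\
H_l=B_k\Lambda_l,\qquad\rho_l=\min\{\rho_{l-1}^2,\ H_l^{-100}\},\qquad
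\tau_l(t)=A_l(t)\cos(\lambda_lt^2).
\end{gathered}
$$

Here $\lambda_l=\lambda(\rho_l)$ comes from Lemma 2.3. We will repeatedly use

$$
H_l^{50}\rho_l\le\rho_l^{1/2},\qquad\sum_{i\ge l}\rho_i^{1/2}\le2\rho_l^{1/2}\le2B_{k(l)}^{-50}. \tag{3.4}
$$

**Lemma 3.4.** *The series $\tau=\sum_l\tau_l$ converges uniformly. Its partial sums vanish outside $(1,2)$ and are bounded by 1 in modulus. For $l\in G_k$ we have $0\le A_l\le\delta_k\zeta_k$. Moreover, $A_l\ge\delta_k/2$ on at least $9/10$ of every interval $I\subset[1,2]$ of length at least $r_k$.*

*Proof.* If $|Y_l|\le2^{-k}\zeta_k$, then $0\le A_l\le\delta_k\zeta_k$ and $|Y_l+\tau_l|\le|Y_l|+A_l\le2^{-k}\zeta_k$. Induction within each generation proves all claims except the last.

For $i\in G_k$, Lemma 2.3 with $\theta(t)=t$ gives

$$
2|\operatorname{av}_IY_i\tau_i|\le2\rho_i\|Y_iA_i\|_{\rm Lip}\le2\rho_i\Lambda_i\le\delta_k^2 .
$$

Hence $\operatorname{av}_I(Y_i+\tau_i)^2\le\operatorname{av}_IY_i^2+2\delta_k^2$, and so $\operatorname{av}_IY_l^2\le4^{-k}/50$. By Chebyshev's inequality, $|Y_l|>2^{-k-1}$ on at most $4/50$ of $I$. Also $\zeta_k<1$ on at most $1/50$ of $I$. Everywhere else $A_l\ge\delta_k/2$. ∎

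### 3.4 Lower Bound for Unrestricted Networks

The key estimate concerns one variable.

**Proposition 3.5.** *Let $K\ge1$ and $1\le N\le N_K$. Let $g(x)=c_0+\sum_{j=1}^Nc_j\tau(w_jx+b_j)$ have arbitrary real parameters. Then every real Lipschitz function $u$ on $[0,1]$ satisfies*

$$
\inf_{z\in\mathbf R}\|u-z\|_{L^1(0,1)}\le10^5\,2^K\sqrt N\,\|u-g\|_{L^1(0,1)}+2^{-K}\operatorname{Lip}u .
$$

*Proof.* By homogeneity, assume $\operatorname{Lip}u=1$. Write $B=B_K$, $e=\|u-g\|_{L^1(0,1)}$ and $\theta_j(x)=w_jx+b_j$. Neurons with $w_j=0$ are absorbed into $c_0$. The proof has six steps:

1. remove the places where a neuron enters or leaves its support;
2. group the neurons at every scale;
3. write the error as a sum of small oscillating increments;
4. show that later increments cannot cancel earlier ones;
5. bound the coefficients by the growth over one generation;
6. combine the estimates.

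**Cells:** Divide $[0,1]$ into $B$ closed cells of equal length. Discard each cell whose interior contains a point where some $\theta_j$ equals 1 or 2. The union $\Omega$ of the remaining cells satisfies $|[0,1]\setminus\Omega|\le2N/B$. From now on, $R$ denotes a remaining cell.

Call $j$ *active* on $R$ if $\theta_j(R)\subset[1,2]$. Otherwise all $\tau_l\circ\theta_j$ vanish on $R$. Delete the neurons that are active on no remaining cell. This does not change $g$ on $\Omega$, and all remaining neurons have $|w_j|\le B$.

**Clusters:** At level $l$, form a graph on the neurons and one extra vertex $0$. Join $i$ and $j$ if $\|\theta_i-\theta_j\|_{L^\infty(0,1)}\le\rho_l$, and join $j$ to $0$ if $|w_j|\le\rho_l$. The *clusters* are the components not containing $0$, and $\mathcal P_l$ denotes the set of clusters.

Within a cluster, $|w_j|>\rho_l$ and $\|\theta_i-\theta_j\|_\infty\le N\rho_l$. In the component of $0$, we have $|w_j|\le2N\rho_l$. For $Z\in\mathcal P_l$ put

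$$
c_Z=\sum_{j\in Z}c_j,\qquad\theta_Z=\theta_{\min Z},\qquad M_l=\sum_{Z\in\mathcal P_l}|c_Z| .
$$

Call $Z$ active on $R$ if $\min Z$ is active there. Let $M_l(R)$ be the part of $M_l$ that comes from these clusters. Then $M_l\le\sum_RM_l(R)$.

As $l$ increases, components can only split, so $M_l$ is nondecreasing. Call $l$ *good* if the components at levels $l$ and $l+1$ agree, and *bad* otherwise. There are at most $N$ bad levels. Fix a good level $L\in G_K$ and set

$$
\Gamma=1+\sup_{l\ge L}2^{-k(l)}M_l .
$$

This number is finite, because $M_l\le\sum_j|c_j|$. We measure all error terms against $\Gamma$, and bound $\Gamma$ itself in the last step.

If $l\ge L$ is good, the members of a cluster in $\mathcal P_l$ are either all active on $R$ or all inactive. Indeed, the value of $\theta_j$ at the midpoint of $R$ has distance at least $|w_j|/(2B)>\rho_l/(2B)>\rho_{l+1}$ from $\{1,2\}$. The cluster is connected by edges of level $l+1$, so these values lie either all inside or all outside $(1,2)$.

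**Increments:** For a Lipschitz function $h$, put

$$
T_lh=\sum_{Z\in\mathcal P_l}c_Z\,h\circ\theta_Z,\qquad T_\infty h=\sum_{j\ge1}c_j\,h\circ\theta_j .
$$

Then $T_l=T_\infty$ for large $l$. A cluster of level $i+1$ lies either in a cluster of level $i$ or in the component of $0$ at level $i$. In both cases the bounds above apply, and for $i\ge L$ they give

$$
\operatorname{osc}(T_{i+1}h-T_ih)\le2N\rho_iM_{i+1}\operatorname{Lip}h\le\Gamma B_{k(i)}\rho_i\operatorname{Lip}h .
$$

Let $l\ge L$ and $\operatorname{Lip}h\le\sum_{i<l}\operatorname{Lip}\tau_i$. Summing over $i\ge l$ and using (3.4), we get

$$
\operatorname{osc}(T_\infty h-T_lh)\le2\Gamma\rho_l^{1/2}.
$$

Write $\tau_{<L}=\sum_{l<L}\tau_l$. On $\Omega$ we have $g=c_0+T_\infty\tau_{<L}+\sum_{l\ge L}T_\infty\tau_l$. Replace $T_\infty\tau_{<L}$ by $T_L\tau_{<L}$, and each $T_\infty\tau_l$ by $T_{l+1}\tau_l$. Only finitely many terms change. Up to an additive constant, the total change is at most $4\Gamma B^{-50}$.

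Next drop the bad levels $l\ge L$. Each costs at most $M_{l+1}\delta_{k(l)}\le2\Gamma B^{-10}$. At good levels, $T_{l+1}=T_l$.

Accordingly, let $D_l=T_l\tau_l$ for good $l$ and $D_l=0$ for bad $l$. For a suitable constant $z$, the functions

$$
S_L=z-u+T_L\tau_{<L},\qquad S_{l+1}=S_l+D_l\quad(l\ge L)
$$

converge uniformly to a limit $S_\infty$, and

$$
|S_\infty-(g-u)|\le B^{-9}\Gamma\ \text{ on }\Omega,\qquad
|D_l|\le\Gamma B_{k(l)}^{-10},\qquad
\operatorname{Lip}S_l\le\Gamma H_l^2. \tag{3.5}
$$

The last bound follows from $\operatorname{Lip}S_l\le1+BM_l\sum_{i<l}\operatorname{Lip}\tau_i$.

**Convexity:** Fix a cell $R$ and set

$$
v=v_R=100\big(\operatorname{av}_R|g-u|+B^{-3}\Gamma\big),\qquad
\Phi(s)=\sqrt{v^2+s^2}-v,\qquad\Psi_l=\operatorname{av}_R\Phi(S_l).
$$

We have $0\le\Phi(s)\le|s|\le\Phi(s)+v$ and

$$
|\Phi'|\le1,\qquad0<\Phi''\le v^{-1},\qquad|\Phi'''|\le v^{-2},\qquad\Phi''\ge(3v)^{-1}\ \text{ on }[-v,v].
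$$

Let $l\ge L$ be good. For $Z\in\mathcal P_l$ active on $R$, write $A_Z=A_l\circ\theta_Z$. On $R$,

$$
D_l=\sum_{Z\text{ active}}c_ZA_Z\cos(\lambda_l\theta_Z^2).
$$

Each interval $\theta_Z(R)$ has length at least $\rho_l/B\ge\rho_l^2$. The maximum modulus of an affine function on $[0,1]$ is at most $2B$ times its maximum modulus on $R$. Hence distinct clusters satisfy $\|\theta_Z-\theta_{Z'}\|_{L^\infty(R)}\ge\rho_l/(2B)\ge\rho_l^2$. Lemma 2.3 therefore applies to all these phases.

By (3.5), $\operatorname{Lip}(S_l)/v\le H_l^5$. Also $0\le A_Z\le1$ and $\operatorname{Lip}A_Z\le H_l$. Consequently,

$$
\|\Phi'(S_l)A_Z\|_{\rm Lip}\le H_l^6,\qquad\|\Phi''(S_l)A_ZA_{Z'}\|_{\rm Lip}\le H_l^6/v .
$$

We now use Lemma 2.3 and (3.4), together with $M_l\le\Gamma H_l$ and $\Gamma/v\le H_l^3$. Expanding the products of cosines in $D_l^2$, we obtain

$$
|\operatorname{av}_R\Phi'(S_l)D_l|\le\Gamma\rho_l^{1/2}, \tag{3.6}
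$$

$$
\operatorname{av}_R\Phi''(S_l)D_l^2\ge\frac12\sum_{Z\text{ active}}c_Z^2\operatorname{av}_R\Phi''(S_l)A_Z^2-\Gamma\rho_l^{1/2}. \tag{3.7}
$$

Convexity and (3.6) give $\Psi_{l+1}\ge\Psi_l-\Gamma\rho_l^{1/2}$. This also holds at bad levels, where $D_l=0$. Summing to infinity and using (3.5), we find

$$
0\le\Psi_l\le\operatorname{av}_R|g-u|+B^{-9}\Gamma+2B^{-50}\Gamma\le\frac v{100}\qquad(l\ge L). \tag{3.8}
$$

In particular, $\operatorname{av}_R|S_L|\le2v$. Since $\Phi(v)=(\sqrt2-1)v$, it also follows that, for each $l\ge L$, we have $|S_l|\le v$ on at least $9/10$ of $R$.

**Growth over One Generation:** Let $\ell\ge L$ be good, let $k=k(\ell)+1$, and let $l\in G_k$ be good. In (3.7), keep only the clusters $Z\in\mathcal P_l$ that lie in an active cluster of $\mathcal P_\ell$. They are active themselves, because $\ell$ is good. By the Cauchy–Schwarz inequality,

$$
\sum_Zc_Z^2\ge M_\ell(R)^2/N .
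$$

For each of them, $\theta_Z(R)$ has length at least $\rho_\ell/B\ge\rho_\ell^2\ge r_k$. By Lemma 3.4 and the previous step, both $A_Z\ge\delta_k/2$ and $|S_l|\le v$ hold on at least $8/10$ of $R$. Thus $\operatorname{av}_R\Phi''(S_l)A_Z^2\ge\delta_k^2/(15v)$. Taylor's formula and (3.5)–(3.7) yield

$$
\Psi_{l+1}-\Psi_l\ge\frac{\delta_k^2M_\ell(R)^2}{60Nv}-2\Gamma\rho_l^{1/2}-\frac{\Gamma^3B_k^{-30}}{v^2}.
$$

Sum this over the good levels of $G_k$, of which there are at least $J_k/2$. Since $\Psi_{l+1}=\Psi_l$ at bad levels, the left sides telescope. By (3.8) their sum is at most $v/100$.

As $\Gamma\le B^3v$, the two error terms sum to at most $4\Gamma B^{-50}\le v/100$ and $\Gamma^3B^{-10}v^{-2}\le v$, respectively. Hence

$$
\frac{4^{-k}M_\ell(R)^2}{12000\,Nv}\le2v,
$$

and therefore

$$
M_\ell(R)\le310\cdot2^{k(\ell)}\sqrt N\,v_R\qquad\text{for every good }\ell\ge L. \tag{3.9}
$$

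**Conclusion:** For any $l\ge L$, choose a good $\ell\in G_{k(l)+1}$. Then $M_l\le M_\ell\le\sum_RM_\ell(R)$. Since $\sum_Rv_R\le100B(e+B^{-3}\Gamma)$, estimate (3.9) gives

$$
\Gamma\le1+62000\sqrt N\,B\,(e+B^{-3}\Gamma)\le1+\tfrac12B^2e+\tfrac12\Gamma .
$$

Thus $\Gamma\le2+B^2e$, and so $\sum_R|R|\,v_R\le200(e+B^{-3})$.

On $R$ we have $|u-z|\le|S_L|+M_L(R)$, because $|\tau_{<L}|\le1$. Using $\operatorname{av}_R|S_L|\le2v_R$ and (3.9) with $\ell=L$, we get

$$
\|u-z\|_{L^1(\Omega)}\le200\big(2+310\cdot2^K\sqrt N\big)(e+B^{-3})\le10^5\,2^K\sqrt N\,e+B^{-2}.
$$

Finally, replace $z$ by the nearest point of $u([0,1])$. This does not increase $|u-z|$, and it ensures $|u-z|\le1$. The discarded cells then contribute at most $2N/B$. Since $B^{-2}+2N/B\le2^{-K}$, the proof is complete. ∎

We now return to two blocks.

**Theorem 3.6.** *Let $n_1,n_2\in\mathbf Z_+$, and let $\varepsilon_N\to0$ be positive. There are nonzero functions $\sigma_i\in C_c^{n_i}(\mathbf R)$ such that $\sigma(t_1,t_2)=\sigma_1(t_1)\sigma_2(t_2)$ has the following property, for all $d_1,d_2,U,V$ and all $1\le p_1,p_2\le\infty$.*

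*Let $f\in\mathscr B$. Suppose that some derivative $\partial_x^\alpha f$ with $|\alpha|=n_1+1$, or some derivative $\partial_y^\beta f$ with $|\beta|=n_2+1$, does not vanish identically on $U\times V$. Then $E_N(f)\ge\varepsilon_NN^{-1/2}$ for all sufficiently large $N$.*

*Proof.* Let $n=\max\{n_1,n_2\}$. Choose $N_1<N_2<\cdots$ such that $\varepsilon_N\le4^{-k}$ whenever $(n+1)N>N_k$, and construct $\tau$ from this sequence. Proposition 3.5, applied with large $K$, shows that $\tau\neq0$: otherwise (3.9) with $u=0$, $N=1$ and $\theta_1(x)=1+x$ would bound the arbitrary coefficient $c_1$. (The proof of (3.9) uses only $\operatorname{Lip}u\le1$.)

Let $\sigma_i$ be the convolution of $\tau$ with $n_i$ copies of $\chi_{[0,1]}$. Then $\sigma_i\in C_c^{n_i}(\mathbf R)\setminus\{0\}$ and

$$
\sigma_i^{(n_i)}(t)=\sum_{j=0}^{n_i}(-1)^j\binom{n_i}j\tau(t-j). \tag{3.10}
$$

Assume that the hypothesis on $f$ holds in $x$; the other case is identical. There are a multi-index $\alpha$ with $|\alpha|=n_1$ and a coordinate $x_i$ such that the continuous function $\partial_{x_i}\partial_x^\alpha f$ is nonzero at some point of $U\times V$.

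Take a small closed cube $Q\subset U\times V$ around this point. Parametrize each segment crossing $Q$ in the direction $x_i$ by $[0,1]$, and let $u$ be the restriction of $\partial_x^\alpha f$ to it. If $Q$ is small enough, there is $a>0$ such that $a\le|u'|\le2a$ on all these segments. Then

$$
\inf_z\|u-z\|_{L^1(0,1)}\ge\int_0^{1/2}|u(s+\tfrac12)-u(s)|\,ds\ge\frac a4 .
$$

Let $g$ be any network (1.1). By (3.10), the restriction of $\partial_x^\alpha g$ to each segment is a network with activation $\tau$ and at most $(n+1)N$ neurons.

Let $K$ be the least index with $(n+1)N\le N_K$. For large $N$ we have $K\ge4$ and $\varepsilon_N\le4^{1-K}$. The term $2^{-K}\operatorname{Lip}u$ in Proposition 3.5 is then at most $a/8$. Applying the proposition on each segment and integrating over the segments, we obtain

$$
\|f-g\|_{W^{n_2,p_2}_{n_1,p_1}(U,V)}\gtrsim\|\partial_x^\alpha(f-g)\|_{L^1(Q)}\gtrsim2^{-K}N^{-1/2}\gtrsim\sqrt{\varepsilon_N}\,N^{-1/2}.
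$$

The constants do not depend on $N$ or $g$. Since $\varepsilon_N\to0$, the claim follows. ∎

For connected $U$ and $V$, the hypothesis on $f$ excludes exactly the polynomials of degree at most $n_1$ in $x$ and at most $n_2$ in $y$. Theorems 3.3 and 3.6 therefore prove Theorem 1.2. They also identify the role of the orders $m_i$, which do not affect the rate in [1].

**Corollary 3.7.** *Let $1\le p_1,p_2<\infty$ and $m_i\ge n_i$. Every admissible activation of order $(m_1,m_2)$ achieves some exponent larger than $1/2$ on the unit ball of $\mathscr B$ if and only if $m_1>n_1$ and $m_2>n_2$.*

*Proof.* Sufficiency is Theorem 3.3. Conversely, suppose that $m_1=n_1$; the other case is symmetric. The argument in the variable $x$ above uses no special property of $\sigma_2$, so we may replace $\sigma_2$ by any nonzero function in $C_c^\infty(\mathbf R)$. Now take $\varepsilon_N=1/\log(N+1)$ and let $f$ be a Gaussian. ∎

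*Remark 3.8 (The exceptional targets).* The polynomials must be excluded. For $j\le n_i$, choose $b$ with $\sigma_i^{(j)}(b)\ne0$. By Taylor's formula, the $j$-th difference quotient of $\lambda\mapsto\sigma_i(\lambda t+b)$ at $\lambda=0$ tends to $\sigma_i^{(j)}(b)t^j$ in $C^{n_i}$ on bounded intervals. Powers of linear forms span the polynomials. Hence every excluded polynomial has $E_N(f)=0$ for some finite $N$.

*Remark 3.9 (One block).* The proof of Theorem 3.6 applies unchanged to ordinary networks $\sum_jc_j\sigma_1(w_j\cdot x+b_j)$ in $W^{n_1,p}(U)$. The rate of Siegel and Xu [15] for general decaying activations is therefore optimal as well, even in dimension one.

*Remark 3.10 (Scope).* The lower bound shows the limit of what the hypotheses on $\sigma$ can guarantee. It says nothing about the activations used in practice. When both $m_i>n_i$, we have not determined the best exponent guaranteed for all admissible activations.

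## A Appendix

The classical inequalities used here can be found in [9].

*Proof of Lemma 2.1.* Put $s=\max\{q,p'\}\in(1,2]$. The inequalities of Hausdorff–Young, Peetre and Young give

$$
\|\langle D\rangle^{a+b}(\varphi h)\|_{L^{s'}}\lesssim\|\langle\cdot\rangle^{a+b}(\hat\varphi*\hat h)\|_{L^s}\lesssim\|\langle\cdot\rangle^{a+b}\hat h\|_{L^q}.
$$

We have $2\le s'\le p<\infty$ and $a\ge d(1/s'-1/p)$. By the Sobolev embedding, $\langle D\rangle^{-a}$ maps $L^{s'}$ boundedly into $L^p$, which proves the claim. ∎

*Proof of Lemma 2.3.* Rescale $R$ to $[0,1]$, which does not increase $\|\psi\|_{\rm Lip}$. The polynomials $P=P_0+P_1x+P_2x^2$ in question form a compact set.

None of them is constant. For $\theta^2$ and $\theta^2+\tilde\theta^2$ the leading coefficient is positive. If $\theta^2-\tilde\theta^2$ were constant, comparing coefficients would give $\tilde\theta=\pm\theta$. Positivity and the separation assumption exclude this. Hence $|P_1|+|P_2|\ge c$ for some $c=c(\rho)>0$.

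If $|P_2|\ge c/4$, then $|P''|\ge c/2$. Otherwise $P'$ is monotone and $|P'|\ge c/4$ on $[0,1]$. In both cases, van der Corput's lemma gives

$$
\sup_{0\le s\le1}\Big|\int_0^se^{i\lambda P(x)}\,dx\Big|\le C(c\lambda)^{-1/2}\qquad(c\lambda\ge1),
$$

with an absolute constant $C$. Integration by parts then bounds $|\int_0^1\psi\cos(\lambda P)\,dx|$ by $C(c\lambda)^{-1/2}\|\psi\|_{\rm Lip}$. It remains to take $\lambda$ large. ∎
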